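# How Far Is Misspecification from Ambiguity in a Newsvendor Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Liu, Chen, Wang, and Wang (2024) show that a newsvendor who penalizes misspecification by quadratic optimal transport acts exactly like an ambiguity-averse newsvendor facing transformed demand. We ask how much of this identity survives when $n$ products, each sold at its own price, share resources that are allocated after demand is observed.

**Methodology/results:** In every such network and for every ambiguity set, applying their transform product by product bounds the misspecification-averse revenue criterion from below within the factor $1-(1-1/n)^n$. This factor is sharp for every $n$. In the worst case over networks, no other choice of ambiguity set improves on its limit $1-1/e$. Unless P = NP, neither does any polynomial-time algorithm for evaluating the criterion. The transform is exact for all ambiguity sets if and only if the only extreme shadow prices of each demand are zero and its selling price. If this fails and every product has a dedicated resource, then at large mean demand no ambiguity set reproduces the misspecification-averse mean-variance criterion.

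**Managerial implications:** A planner can deflate each demand in closed form and reuse an ambiguity-averse model, with a revenue guarantee. In unit-rate process flexibility networks, this procedure is always exact precisely when products that share a plant share a price.

## 1. Introduction

Liu et al. (2024) separate two layers of uncertainty in the newsvendor problem. Under *ambiguity*, the newsvendor guards against every distribution in a given set, such as the mean-variance set of Scarf (1958). Under *misspecification*, she also considers distributions outside the set and penalizes them by their transport cost to it. The two layers respond differently to price and variance. At a fixed price, however, Theorem 1 of that paper folds the second layer into the first: fearing misspecification amounts to deflating demand by an explicit function.

In all their models, each product has its own stock. Flexible plants and common components remove this feature. The value of a unit of demand then depends on which other demand it displaces, so the amount that an adversary wishes to remove depends on the capacity plan. This leads to our question: *when products share resources, how well can misspecification aversion be imitated by ambiguity aversion?*

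### 1.1. Summary of Main Contributions

Outside Section 6, the transport cost is quadratic and a product earns the same price however it is made.

**A sharp guarantee.** The product-wise transform recovers at least the fraction $1-(1-1/n)^n$ of the revenue criterion (Theorem 1). The case $n=1$ contains the identity of Liu et al. For each network, we identify the best fraction as a flow-to-cut ratio that does not depend on the degree of aversion.

**A characterization of exactness.** The transform is always exact precisely in networks with binary shadow prices. Among networks in which every product has a dedicated resource, all others admit mean-variance models that no ambiguity set can reproduce (Theorem 2).

**Optimality in two senses.** In the worst case over networks, no ambiguity set guarantees more than $1-1/e$ (Theorem 3). Approximating the criterion, or its optimal value under a budget, within any better constant is NP-hard (Theorem 4).

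**Other models.** If margins depend on how a product is made, ambiguity sets give no constant guarantee, but a capacity-splitting model retains $1-1/e$ (Theorem 5). Under a total variation penalty, the best guarantee from an ambiguity set is $1/n$ (Proposition 2).

### 1.2. Related Works

**Misspecification.** The criterion comes from Cerreia-Vioglio et al. (2020). On an unrestricted menu of payoffs, penalized criteria are strictly more general than maxmin criteria (Maccheroni et al. 2006). We measure the difference on the menu that a network offers. For one product, Das et al. (2021) represent Scarf's model by a single implied distribution.

**Networks and Wasserstein robustness.** Newsvendor networks are due to Van Mieghem and Rudi (2002). Foussoul and Goyal (2024) study a multi-location version of Scarf's model. Hanasusanto and Kuhn (2018) give copositive reformulations and semidefinite approximations of two-stage linear programs over type-2 Wasserstein balls, a generally NP-hard class. Xie (2020) finds tractable cases for type-$\infty$ balls. For affine decision rules, Wu et al. (2022) characterize when Wasserstein robustness equals regularization.

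**Approximation techniques.** Our rounding adapts the threshold method of Bienstock et al. (1993), as randomized by Goemans (2009), for prize-collecting problems. Our reduction combines label cover with random subsets, in the tradition of Feige (1998). It also uses the color symmetry exploited by Feige et al. (2002).

### 1.3. Research Gaps

The transform of Liu et al. (2024) does not cover shared resources. The conic methods above do cover them, but we know of no constant-factor guarantee or matching hardness result for this criterion. Nor have we found earlier bounds on its distance from the class of all ambiguity-averse criteria.

### 1.4. Notation

Let $[n]=\{1,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_j$ for the $j$th unit vector, and $\delta_v$ for a point mass. Vector inequalities are componentwise, and monotonicity is weak. An *ambiguity set* is any nonempty set of distributions on $\mathbb R^n_+$. The set $\mathcal A(\mu,\sigma)$ contains those with marginal means $\mu_i$ and standard deviations $\sigma_i$. Proofs are in the E-Companion.

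## 2. Model

There are $m$ resources and $n$ products. Product $i$ has a price $p_i>0$ and a finite nonempty set $\mathcal K_i\subset\mathbb R^m_+\setminus\{0\}$ of *recipes*. A recipe is a bundle of resources that makes one unit. Capacity $q\ge0$ and demand $u\ge0$ yield the revenue

$$R(q,u)=\max_{x\ge0}\Big\{\sum_{i}\sum_{a\in\mathcal K_i}p_ix_{ia}\ :\ \sum_{i,a}x_{ia}\,a\le q,\ \ \sum_a x_{ia}\le u_i\ \ \forall i\Big\}.$$

This function is continuous, concave, increasing, and positively homogeneous in $(q,u)$. For fixed $q$, it is bounded.

An ambiguity-averse planner with ambiguity set $\mathcal B$ values capacity at

$$W_{\mathcal B}(q)=\inf_{F\in\mathcal B}\mathbb E_F[R(q,\tilde u)].\tag{Ambiguity}$$

A misspecification-averse planner with ambiguity set $\mathcal A$ and index $\alpha\in(0,\infty)$ values it at

$$V_\alpha(q)=\inf_F\Big\{\mathbb E_F[R(q,\tilde u)]+\alpha\inf_{G\in\mathcal A}d_{\rm OT}(F,G)\Big\}.\tag{Misspecification}$$

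Here $F$ ranges over all distributions on $\mathbb R^n_+$, and $d_{\rm OT}(F,G)$ is the infimum of $\mathbb E\|\tilde u-\tilde v\|_2^2$ over couplings. Each planner maximizes her criterion minus the cost $c\cdot q$.

Both criteria are concave, increasing, Lipschitz, and zero at the origin. Such a function is determined by its supergradients. Hence the two planners have the same optimal capacities in $\mathbb R^m_+$ for every $c\ge0$ if and only if $V_\alpha=W_{\mathcal B}$.

By linear programming duality,

$$R(q,u)=\min_{(y,z)\in\mathcal D}\{q\cdot y+u\cdot z\},\qquad \mathcal D=\{(y,z):y\ge0,\ z\ge z(y)\},\tag{1}$$

where

$$z_i(y)=p_i(1-\gamma_i(y))^+,\qquad \gamma_i(y)=\min_{a\in\mathcal K_i}\frac{a\cdot y}{p_i}.$$

Every vertex of the polyhedron $\mathcal D$ satisfies $z=z(y)$, so $0\le z\le p$. The coordinates $z_i$ at vertices are the *extreme shadow prices* of demand $i$. Let $\underline z$ be the smallest positive one over all products. Since $(0,p)$ is a vertex, $\underline z\le\min_i p_i$.

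## 3. Decision Criterion via a Product-Wise Transform

For $z,v\ge0$, define

$$h(z,v)=\min_{u\ge0}\{zu+\alpha(u-v)^2\}=\begin{cases}zv-z^2/(4\alpha),& z\le2\alpha v,\\ \alpha v^2,& z\ge2\alpha v.\end{cases}$$

The first lemma is the usual interchange of minimization and expectation, combined with (1).

**Lemma 1.** *We have $V_\alpha(q)=\inf_{G\in\mathcal A}\mathbb E_G[\ell(q,\tilde v)]$, where*

$$\ell(q,v):=\min_{u\ge0}\{R(q,u)+\alpha\|u-v\|_2^2\}=\min_{y\ge0}\Big\{q\cdot y+\sum_ih(z_i(y),v_i)\Big\}.\tag{2}$$

*The last minimum is attained at a vertex of $\mathcal D$.*

Set

$$\varphi_i(v_i)=\frac{h(p_i,v_i)}{p_i}=\begin{cases}\alpha v_i^2/p_i,& v_i\le p_i/(2\alpha),\\ v_i-p_i/(4\alpha),& v_i\ge p_i/(2\alpha).\end{cases}$$

This is the transform function in Theorem 1(ii) of Liu et al. (2024). Write $\varphi(v)=(\varphi_i(v_i))_{i\in[n]}$, and let $T\mathcal A$ be the set of laws of $\varphi(\tilde v)$ with $\tilde v\sim G\in\mathcal A$.

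We compare $\ell$ with the *cut bound*

$$C(q,u)=\min_{I\subseteq[n]}\Big\{\sum_{i\in I}p_iu_i+R_{-I}(q)\Big\}=\min_{y\ge0}\Big\{q\cdot y+\sum_{i:\gamma_i(y)<1}p_iu_i\Big\}.\tag{3}$$

Here $R_{-I}(q)$ is the revenue when the products in $I$ have no demand and the others have unlimited demand. The two forms agree by duality, and $R\le C$ by (1).

**Proposition 1 (Flow and Cut).** *For all $q,v\ge0$,*

$$R(q,\varphi(v))\le\ell(q,v)\le C(q,\varphi(v)).$$

*The second inequality is an equality if $2\alpha\max_iv_i\le\underline z$.*

Under strong aversion, therefore, the planner acts as if nature could close any markets at a fixed penalty each. The accuracy of the transform depends on the ratio

$$\beta=\inf\{R(q,u)/C(q,u):C(q,u)>0\},$$

which is a property of the network alone.

**Theorem 1 (Sharp Guarantee).** *For every network, ambiguity set $\mathcal A$, index $\alpha$, and $q\ge0$,*

$$\beta\,V_\alpha(q)\le W_{T\mathcal A}(q)\le V_\alpha(q).\tag{4}$$

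*For each fixed $\alpha$, no constant larger than $\beta$ is valid for all $\mathcal A$ and $q$. Moreover,*

$$\beta\ge\beta_n:=1-\Big(1-\frac1n\Big)^n>1-\frac1e,$$

*and for every $n$ some single-resource network has $\beta=\beta_n$.*

**Corollary 1 (Capacity Planning).** *If $\hat q$ maximizes $W_{T\mathcal A}(q)-c\cdot q$ over a set $\mathcal Q\subseteq\mathbb R^m_+$, then*

$$V_\alpha(\hat q)-c\cdot\hat q\ \ge\ \beta_nV_\alpha(q)-c\cdot q\qquad\forall q\in\mathcal Q.$$

The factor multiplies revenue, not net profit. It is a true approximation ratio when the planner maximizes revenue under a budget. If $\mathcal A$ consists of one empirical distribution and $\mathcal Q$ is a polyhedron, then $\hat q$ solves an ordinary sample-average linear program.

## 4. Exactness and Its Implications

To rule out all ambiguity sets at once, we need a property that they share.

**Lemma 2 (One-Scenario Majorant).** *If $\sup_qW_{\mathcal B}(q)<\infty$, there is a demand vector $\bar u\ge0$ such that $p\cdot\bar u\le\sup_qW_{\mathcal B}(q)$ and $W_{\mathcal B}(q)\le R(q,\bar u)$ for all $q\ge0$.*

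Call a network *binary* if $z_i\in\{0,p_i\}$ for every $i$ at every vertex of $\mathcal D$. A product has a *dedicated resource* if one of its recipes uses a single resource that no other product uses.

**Theorem 2 (Exactness).** *The following are equivalent:*

1. *$V_\alpha=W_{T\mathcal A}$ for all $\alpha$ and $\mathcal A$.*
2. *$R=C$.*
3. *The network is binary.*

*Suppose instead that the network is not binary and that every product has a dedicated resource. Fix any $\alpha>0$, $\mu>0$, and $\sigma\ge0$. For all sufficiently large $t$, the criterion $V_\alpha$ built on $\mathcal A(t\mu,\sigma)$ differs from $W_{\mathcal B}$ for every ambiguity set $\mathcal B$.*

With dedicated resources, this is a dichotomy. Either the transform is always exact, or capacity choices at fixed prices can distinguish misspecification aversion from every form of ambiguity aversion.

**Corollary 2 (Standard Networks).**

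*(i) A process flexibility network, in which every recipe is a unit vector, is binary if and only if any two products that share a resource have the same price.*

*(ii) An assemble-to-order network, with one recipe per product, is binary if prices are equal and the recipe matrix is totally unimodular.*

**Remark 1.** The assumption of dedicated resources cannot simply be dropped. Suppose $m=1$, and let product $i$ and recipe $a$ attain the best yield $r=p_i/a$. The right derivative of $V_\alpha$ is decreasing and at most $r$. It tends to zero because $V_\alpha(q)\le\mathbb E_G\min\{rq,p\cdot\tilde v\}=o(q)$. Choose $X\ge0$ with $\mathbb P(X>q)=V_\alpha'(q+)/r$, and give demand $X/a$ to product $i$ alone. The expected revenue is then exactly $V_\alpha$.

## 5. Optimality of the Guarantee

### 5.1. Among Ambiguity Sets

By Remark 1, the networks that make Theorem 1 sharp can be represented exactly by other ambiguity sets. A bound against all ambiguity sets needs a different network.

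The *cyclic network* has $n$ plants and $n$ products of price one. A unit of plant $j$ makes $r_{ij}=1+((i-j)\bmod n)$ units of product $i$. Define

$$\rho_n=1-\max_{k\in[n]}\frac kn\sum_{l=k+1}^n\frac1l.$$

Then $\rho_2=3/4=\beta_2$. Also $\rho_n\to1-1/e$, since the maximum of $x\ln(1/x)$ is $1/e$.

**Theorem 3 (Limit of Ambiguity Sets).** *In the cyclic network, for every $\alpha$ there is a set $\mathcal A=\{\delta_\mu\}$ with the following property. If an ambiguity set $\mathcal B$ satisfies $\lambda V_\alpha\le W_{\mathcal B}\le\Lambda V_\alpha$ on $\mathbb R^n_+$, where $\Lambda\ge1$, then $\lambda\le\rho_n\Lambda$.*

The choice $\Lambda=1$ covers conservative surrogates such as the transform. Thus the transform has the best worst-case guarantee for two products, and also when the number of products is unrestricted.

### 5.2. Among Algorithms

**Theorem 4 (Limit of Computation).** *Fix $\varepsilon>0$. For each of the values*

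$$V_\alpha(q)\qquad\text{and}\qquad\sup\{V_\alpha(q):q\ge0,\ c\cdot q\le B\},$$

*it is NP-hard to compute a number between $1-1/e+\varepsilon$ times the value and the value itself. This holds even if $\alpha=1$, all prices equal one, all recipes are 0–1 vectors, and $\mathcal A$ consists of a single point mass.*

For an empirical reference distribution, Theorems 1 and 4 place the approximation threshold of both values exactly at $1-1/e$. Unless P = NP, no polynomial-time conic relaxation has a better worst-case constant than the transformed linear program.

Zero variance is not essential in either theorem. By (2), the criterion built on $\mathcal A(\mu,\sigma)$ is uniformly within $p\cdot\sigma$ of $\ell(\cdot,\mu)$. Both proofs therefore tolerate small positive variances, with arbitrarily small loss in the constant.

## 6. Extensions

### 6.1. Recipe-Dependent Margins

Suppose recipe $a$ of product $i$ earns a margin $r_{ia}>0$, as in multi-sourcing. Lemma 1 holds with $z_i(y)=\max_a(r_{ia}-a\cdot y)^+$, by the same proof. Let $\ell_i$ be the function (2) for product $i$ alone, and define

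$$S(q,v)=\max\Big\{\sum_i\ell_i(q^i,v_i):q^i\ge0,\ \sum_iq^i\le q\Big\}.$$

This planner divides capacity among products after seeing $v$ but before nature perturbs it. With one price per product, the case $n=1$ of Theorem 1 gives $S(q,v)=R(q,\varphi(v))$.

**Theorem 5 (Capacity Splitting).** *With recipe-dependent margins, for all $\mathcal A$, $\alpha$, and $q$,*

$$(1-1/e)\,V_\alpha(q)\le\inf_{G\in\mathcal A}\mathbb E_G[S(q,\tilde v)]\le V_\alpha(q).$$

*In contrast, for every $\lambda>0$ there is an instance with one product and two resources in which no $\mathcal B$ satisfies $\lambda V_\alpha\le W_{\mathcal B}\le V_\alpha$.*

So the option to reallocate capacity after the perturbation raises the revenue criterion by a factor of at most $e/(e-1)$.

### 6.2. Other Separable Transport Costs

Return to one price per product. Let the transport cost be $\sum_id_i(u_i,v_i)$, where each $d_i\ge0$ is continuous and $d_i(v,v)=0$. Put $h_i(z,v)=\inf_{u\ge0}\{zu+\alpha d_i(u,v)\}$ and $\varphi_i=h_i(p_i,\cdot)/p_i$.

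Then (4) remains true. Lemma 1 holds with infima, because near-minimizers can be selected measurably from a countable dense set. The inequalities of Proposition 1 use only that $h_i(\cdot,v)$ is concave, increasing, and zero at zero.

### 6.3. Total Variation

Let $V^{\rm TV}_\alpha$ be the criterion with $d_{\rm OT}$ replaced by $\sup_A|F(A)-G(A)|$, the other penalty studied by Liu et al. (2024). This penalty is not separable across products.

**Proposition 2 (Total Variation).** *With $\varphi_i(v_i)=\min\{v_i,\alpha/(np_i)\}$, every network and ambiguity set satisfy*

$$\tfrac1nV_\alpha^{\rm TV}\le W_{T\mathcal A}\le V_\alpha^{\rm TV}.$$

*For $n$ separate newsvendors and a suitable point mass, no ambiguity set satisfies these inequalities with a constant larger than $1/n$.*

## 7. Conclusion

With fixed product prices and a quadratic transport penalty, misspecification aversion in a newsvendor network is always within the factor $1-1/e$ of ambiguity aversion. The transform of Liu et al. (2024) achieves this factor and is exact in binary networks. Other ambiguity sets cannot improve the constant, and neither can efficient algorithms unless P = NP.

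Two finer questions remain. For fixed $n\ge3$, we locate the best guarantee over all ambiguity sets only within $[\beta_n,\rho_n]$. Also, Theorem 4 concerns values, and we do not prove the same hardness for finding a capacity plan without its value.

---

# E-Companion

## EC.1. Technical Lemmas

**Lemma EC.1.** *For all $q,u\ge0$, we have $\beta_nC(q,u)\le R(q,u)$.*

**Proof.** Let $y$ minimize $q\cdot y+\sum_ip_iu_i(1-\gamma_i(y))^+$. On the ray $\{sy:s\ge0\}$, this objective is nonnegative and piecewise linear. Its minimum is therefore attained at $s=0$ or at a breakpoint $s=1/\gamma_i(y)$. In the first case, $R=p\cdot u\ge C$. Otherwise, rescale $y$ so that it remains optimal and some $\gamma_i(y)=1$.

Put $g_0=(1-1/n)^n$. Let $g_1<\dots<g_r=1$ be the distinct values of $\gamma_i(y)$ in $(g_0,1]$, so $r\le n$. Draw $\theta$ uniformly from $(g_0,1]$, an interval of length $\beta_n$, and let $\bar\theta$ be the smallest $g_l\ge\theta$.

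If $\gamma_i(y)<\bar\theta$, then $\gamma_i(y)<\theta$. Hence

$$\beta_n\,\mathbb P\big(\gamma_i(y/\bar\theta)<1\big)\le(1-\gamma_i(y))^+.$$

Next, apply the arithmetic-geometric mean inequality to the $r$ ratios $g_{l-1}/g_l$ together with $n-r$ ones:

$$\beta_n\,\mathbb E[1/\bar\theta]=\sum_{l=1}^r\Big(1-\frac{g_{l-1}}{g_l}\Big)\le n-ng_0^{1/n}=1.$$

Substituting $y/\bar\theta$ in (3) and taking expectations proves the claim. ∎

**Lemma EC.2.** *For each vertex $(y^0,z^0)$ of $\mathcal D$ and each $\mu>0$, there is $q^0>0$ such that this vertex uniquely minimizes $q^0\cdot y+\mu\cdot z$ over $\mathcal D$.*

**Proof.** Consider the polyhedron $\mathcal E=\{(y,s):y\ge0,\ s\ge\mu\cdot z(y)\}$. Suppose $(y^0,\mu\cdot z^0)$ is the midpoint of two points $(y',s')$ and $(y'',s'')$ of $\mathcal E$. Since each $z_i(\cdot)$ is convex and $\mu>0$, we must have $z^0=(z(y')+z(y''))/2$. As $(y^0,z^0)$ is a vertex, $y'=y''=y^0$, and then $s'=s''$.

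Thus $(y^0,\mu\cdot z^0)$ is a vertex of $\mathcal E$ and uniquely minimizes some linear function there. Every coordinate direction is a recession direction of $\mathcal E$, so all coefficients of that function are positive. Normalize it to $q^0\cdot y+s$. Any minimizer over $\mathcal D$ then has $y=y^0$, $z\ge z^0$, and $\mu\cdot z=\mu\cdot z^0$, so $z=z^0$. ∎

A *label cover* instance consists of a bipartite graph with edge set $E$, label sets $\Sigma$ and $\Sigma'$ for its two sides, and maps $\pi_f:\Sigma\to\Sigma'$ for $f\in E$. A labeling satisfies $f=(s,s')$ if $\pi_f$ sends the label of $s$ to the label of $s'$.

**Lemma EC.3.** *For every $\tau>0$, there are finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some random labeling always satisfies all edges and gives each node a uniformly distributed label.*
- *No: every labeling satisfies at most $\tau|E|$ edges.*

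**Proof.** By Petrank (1994), for some $\varepsilon_0>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of edges monochromatic.

Ask one player for one of the six proper colorings of a random edge. Ask another for the color of a random endpoint, and accept if they agree. This game has value one in the first case and at most $1-\varepsilon_0/2$ in the second. By Raz (1998), its $r$-fold parallel repetition then has value at most $\kappa^r$ in the second case, where $\kappa<1$ depends only on $\varepsilon_0$ and the numbers of answers.

For a large constant $r$, the repeated game is the required instance. In the colorable case, permute the three colors uniformly and independently in each of the $r$ coordinates. ∎

## EC.2. Proofs

**Proof of Lemma 1.** The minimum in (1) may be taken over $\mathcal D$ or over its finitely many vertices. Exchanging it with the minimum over $u$, and using that $h$ increases in $z$, gives (2) and attainment at a vertex.

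Every coupling with $\tilde v\sim G$ satisfies

$$\mathbb E[R(q,\tilde u)+\alpha\|\tilde u-\tilde v\|_2^2]\ge\mathbb E_G[\ell(q,\tilde v)].$$

Equality holds for the Borel map $u=(v-z/(2\alpha))^+$, where $(y,z)$ is the first optimal vertex for $v$ in a fixed enumeration. Take the infimum over $G\in\mathcal A$. ∎

**Proof of Proposition 1.** The function $h(\cdot,v_i)$ is concave, increasing, and zero at zero. For $0\le z_i\le p_i$, it follows that

$$z_i\varphi_i(v_i)\le h(z_i,v_i)\le p_i\varphi_i(v_i)\,\mathbb I\{z_i>0\}.$$

Insert this in (2) and compare with (1) and (3). If $2\alpha\max_iv_i\le\underline z$, the right inequality is an equality at every vertex. Evaluating at an optimal vertex of (2) then gives $\ell(q,v)\ge C(q,\varphi(v))$. ∎

**Proof of Theorem 1.** Proposition 1 gives

$$\beta\ell(q,v)\le\beta C(q,\varphi(v))\le R(q,\varphi(v))\le\ell(q,v).$$

Taking expectations and then infima over $G\in\mathcal A$ proves (4).

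Given $(q,u)$, let $v_i=\sqrt{tp_iu_i/\alpha}$ and $\mathcal A=\{\delta_v\}$. For small $t>0$, we have $\varphi(v)=tu$, and the equality case of Proposition 1 applies. Hence $W_{T\mathcal A}(tq)=tR(q,u)$ and $V_\alpha(tq)=tC(q,u)$. So $\beta$ cannot be increased.

Lemma EC.1 gives $\beta\ge\beta_n$, with equality automatic for $n=1$. For $n\ge2$, take one resource, let every recipe equal $1$, and set

$$q=1,\qquad p_i=\Big(\frac n{n-1}\Big)^{i-1},\qquad u_1=1,\qquad u_i=\frac1n\quad(i\ge2).$$

Then $p_iu_i=p_i-p_{i-1}$ for $i\ge2$. Serving higher prices first gives $R=p_n-1+1/n$.

In (3), the set $I=[n]$ has value $p_n$. Any other $I$, with largest omitted index $l$, has value at least $p_l+\sum_{i>l}(p_i-p_{i-1})=p_n$. Therefore $R/C=1-(1-1/n)/p_n=\beta_n$. ∎

**Proof of Corollary 1.** Apply the upper bound in (4) at $\hat q$, then the optimality of $\hat q$, and then the lower bound in (4) at $q$. ∎

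**Proof of Lemma 2.** Write $\bar W=\sup_qW_{\mathcal B}(q)$ and fix an integer $k\ge1$. Choose $L$ so that capacity $k\mathbf 1$ cannot make more than $L$ units of any product. Choose $\bar q$ that can make $L$ units of every product simultaneously.

Pick $F\in\mathcal B$ with $\mathbb E_F[R(\bar q,\tilde u)]\le\bar W+1/k$, and put $u^k=\mathbb E_F[\min\{\tilde u,L\mathbf 1\}]$. Then $p\cdot u^k\le\bar W+1/k$. For $q\le k\mathbf 1$, Jensen's inequality gives

$$W_{\mathcal B}(q)\le\mathbb E_F[R(q,\min\{\tilde u,L\mathbf 1\})]\le R(q,u^k).$$

The sequence $(u^k)$ is bounded, and any limit point serves as $\bar u$. ∎

**Proof of Theorem 2.** By Theorem 1, statements 1 and 2 are both equivalent to $\beta=1$. In a binary network, an optimal vertex in (1) has the same value in (3), so $R=C$.

Conversely, suppose $R=C$. Take any vertex, and choose $q^0$ by Lemma EC.2 with $\mu=\mathbf 1$. Let $y$ attain $C(q^0,\mathbf 1)$, and set $z_i=p_i\mathbb I\{\gamma_i(y)<1\}$. Then $(y,z)\in\mathcal D$ attains $R(q^0,\mathbf 1)$, so it is the given vertex. The network is therefore binary.

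For the last assertion, take $t$ large enough that $t\mu-\sigma\ge p/(2\alpha)$, and put $s=t\mu-p/(4\alpha)$. Suppose $V_\alpha=W_{\mathcal B}$. We use the inequality $(x-b)^+\le x^2/(4b)$, valid for $b>0$.

*Step 1: the majorant is $s$.* The uniform distribution on the two points $t\mu\pm\sigma$ belongs to $\mathcal A(t\mu,\sigma)$. Using it with $y=0$ in (2) gives $\sup_qV_\alpha(q)\le p\cdot s$. Lemma 2 thus provides $\bar u$ with $p\cdot\bar u\le p\cdot s$ and $V_\alpha\le R(\cdot,\bar u)$.

Let $a$ be the dedicated recipe of product $i$. Capacity $Ka$ makes no other product, so $p_i\min\{K,u_i\}\le R(Ka,u)\le p_iu_i$. By (4) and $\varphi_i(v_i)\ge v_i-p_i/(4\alpha)$, for $K>s_i$ we have

$$\bar u_i\ge\frac{V_\alpha(Ka)}{p_i}\ge\inf_G\mathbb E_G\Big[\min\Big\{K,\tilde v_i-\frac{p_i}{4\alpha}\Big\}\Big]\ge s_i-\frac{\sigma_i^2}{4(K-s_i)}.$$

Letting $K\to\infty$ gives $\bar u\ge s$, and hence $\bar u=s$.

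*Step 2: a non-binary vertex violates the majorant.* Choose a vertex $(y^0,z^0)$ with $z^0\cdot(p-z^0)>0$, and choose $q^0$ by Lemma EC.2. Let $D=q^0\cdot y^0+\mu\cdot z^0$. Every other vertex has objective at least $D+\Delta$, for some $\Delta>0$. Step 1 and (1) give

$$V_\alpha(tq^0)\le R(tq^0,s)\le tD-\frac{p\cdot z^0}{4\alpha}.\tag{5}$$

Write $\xi=v-t\mu$ and $b_t=t\Delta-\|p\|_2^2/(4\alpha)$, which is positive for large $t$. We have $h(z,v)\ge zv-z^2/(4\alpha)$, and every vertex satisfies $0\le z\le p$. Comparing each vertex with $(y^0,z^0)$ in (2) therefore yields

$$\ell(tq^0,v)\ge tD+z^0\cdot\xi-\frac{\|z^0\|_2^2}{4\alpha}-\big(\|p\|_2\|\xi\|_2-b_t\big)^+.$$

Taking expectations under any $G\in\mathcal A(t\mu,\sigma)$ gives

$$V_\alpha(tq^0)\ge tD-\frac{\|z^0\|_2^2}{4\alpha}-\frac{\|p\|_2^2\|\sigma\|_2^2}{4b_t}.$$

Since $p\cdot z^0>\|z^0\|_2^2$, this contradicts (5) once $t$ exceeds a threshold that does not depend on $\mathcal B$. ∎

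**Proof of Corollary 2.** Under either sufficient condition, the network splits into components with a common price and a totally unimodular dual constraint matrix. In (i), that matrix is a bipartite incidence matrix. At a vertex, each $z_i/p_i$ is thus an integer in $[0,1]$.

For necessity in (i), suppose products $i$ and $k$ share resource $j$ and $p_i>p_k$. Take $q=\mathbf 1_j$, $u_i=1/2$, $u_k=1$, and no other demand. Then

$$R=\frac{p_i+p_k}{2}<\min\Big\{p_i,\ \frac{p_i}2+p_k\Big\}=C.\qquad∎$$

**Proof of Theorem 3.** Take $\mu=\eta\mathbf 1$ with $0<2\alpha\eta\le\underline z$, and put $w=\alpha\eta^2$. Proposition 1 gives $V_\alpha(q)=C(q,w\mathbf 1)\le nw$.

The yields of each plant are $1,\dots,n$, so the best yield outside a set $I$ is at least $n-|I|$. By (3), $V_\alpha(w\mathbf 1_j)=nw$ for every $j$.

Lemma 2 gives $\bar u$ with $\sum_i\bar u_i\le\Lambda nw$ and $R(w\mathbf 1_j,\bar u)\ge\lambda nw$. Let $k$ attain the maximum defining $\rho_n$, so that

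$$\rho_n=\frac kn+\frac1n\sum_{l=k+1}^n\Big(1-\frac kl\Big).\tag{6}$$

In (1), set $y_j=k$ and all other coordinates of $y$ equal to $n$. This gives

$$\lambda nw\le kw+\sum_i\bar u_i\Big(1-\frac k{r_{ij}}\Big)^+.$$

For each $i$, the values $r_{ij}$ run through $[n]$ as $j$ does. Averaging over $j$ yields

$$\lambda\le\frac kn+\Lambda\Big(\rho_n-\frac kn\Big)\le\Lambda\rho_n.\qquad∎$$

**Proof of Theorem 4.** Choose an integer $N\ge2$ and a rational $\eta\in(0,1/12]$ with $\rho_N/(1-6\eta)<1-1/e+\varepsilon$. Let $k$ attain the maximum defining $\rho_N$. Put

$$\zeta=\frac{4k\eta^3}{N},\qquad\tau=\eta\Big(\frac{\zeta k}N\Big)^2,$$

and take a label cover instance from Lemma EC.3.

*Step 1: the network.* Create a resource $(s,b)$ for every node $s$ and each of its labels $b$, and one extra resource $0$. Create a product $(f,l,g)$ for every edge $f=(s,s')$, every $l\in[N]$, and every map $g:\Sigma'\to[N!]$. Associate with it the set

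$$J=\{b'\in\Sigma':g(b')\le N!\,k/l\}.$$

For uniform $g$, each label belongs to $J$ independently with probability $\min\{1,k/l\}$.

A unit of this product needs one unit of resource $0$ and one module for each $b'\in J$. Module $b'$ can be built in either of two ways:

- from one unit of $(s',b')$;
- from one unit each of the resources $(s,b)$ with $\pi_f(b)=b'$.

The recipes are the resulting combinations. They are nonzero 0–1 vectors, and the network has polynomial size.

Let $n$ be the number of products. Set all prices and $\alpha$ to one, and put $\mathcal A=\{\delta_{\eta\mathbf 1}\}$, $M=n\eta^2$, and $B=Mk/N$. Let $c_0=0$, and let $c_{(s,b)}$ be the reciprocal of the number of labels of $s$. Define

$$q^*_0=n\eta,\qquad q^*_{(s,b)}=B\,\frac{\deg s}{2|E|}.$$

Then $c\cdot q^*=B$.

*Step 2: the Yes case.* Let $y$ be the indicator vector of the random labeling, with $y_0=0$. Then $\mathbb E[y]=c$. A product has $z_i(y)=0$ whenever $J$ contains the label of $s'$, and otherwise it contributes at most $\eta^2$ to (2). By (6), every $q$ with $c\cdot q\le B$ satisfies

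$$V_1(q)\le B+\frac MN\sum_{l=k+1}^N\Big(1-\frac kl\Big)=\rho_NM.$$

*Step 3: the No case.* Let $y$ attain (2) at $q^*$. We may assume $y_0=0$: lowering $y_0$ to zero saves $n\eta y_0$, while each of the $n$ terms $h(\cdot,\eta)$ rises by at most $\eta y_0$. Define

$$Y_s=\sum_by_{(s,b)},\qquad\omega_f(b')=\min\Big\{y_{(s',b')},\sum_{b:\pi_f(b)=b'}y_{(s,b)}\Big\}.$$

Product $(f,l,g)$ has $\gamma(y)=\omega_f(J):=\sum_{b'\in J}\omega_f(b')$. Since $h(z,\eta)=\eta^2$ for $z\ge2\eta$, we obtain $V_1(q^*)\ge\frac M{|E|}\sum_f\Phi_f$, where

$$\Phi_f=\frac k{2N}(Y_s+Y_{s'})+\frac1N\sum_{l=1}^N\mathbb P_g\big(\omega_f(J)\le1-2\eta\big).$$

There are three kinds of edges.

(a) If $Y_s+Y_{s'}\ge2N/k$, then $\Phi_f\ge1$.

(b) Suppose $Y_s+Y_{s'}<2N/k$ and $\max_{b'}\omega_f(b')\le\zeta$. Put $x=k\,\omega_f(\Sigma')/N$. Since $\omega_f(\Sigma')\le\min\{Y_s,Y_{s'}\}$, we have

$$x\le\frac k{2N}(Y_s+Y_{s'})<1.$$

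The variable $\omega_f(J)$ has mean at most $Nx/l$ and variance at most $\zeta N/(4k)=\eta^3$. If $l\ge Nx/(1-3\eta)$, Chebyshev's inequality gives $\mathbb P_g(\omega_f(J)>1-2\eta)\le\eta$. The remaining indices form a fraction at most $x/(1-3\eta)\le x+4\eta$ of $[N]$. Hence

$$\Phi_f\ge x+1-(x+4\eta)-\eta=1-5\eta.$$

(c) Suppose $Y_s+Y_{s'}<2N/k$ and some $\omega_f(b')>\zeta$. Label all nodes independently with probabilities proportional to $y$, arbitrarily where the total is zero. Edge $f$ is satisfied with probability at least $\zeta^2/(Y_sY_{s'})\ge(\zeta k/N)^2$. By the choice of $\tau$, at most $\eta|E|$ edges are of this kind.

Consequently $V_1(q^*)\ge(1-6\eta)M$. Both values in the theorem, with $q=q^*$ in the first, are thus at most $\rho_NM$ in the Yes case and at least $(1-6\eta)M$ in the No case. The stated approximation would distinguish the two cases. ∎

**Proof of Theorem 5.** Separate production plans for the shares $q^i$ combine into a feasible plan for $q$. Since the transport cost is separable, $S\le\ell$.

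Fix $(q,v)$ and write $\phi_i(y)=h(z_i(y),v_i)\ge0$. Each $\ell_i(\cdot,v_i)$ is a minimum of finitely many functions $q^i\mapsto q^i\cdot y+\phi_i(y)$, so $S$ is the value of a linear program. Its dual provides $\bar y\ge0$ and finitely supported random vectors $Y_i\ge0$ such that

$$S(q,v)=q\cdot\bar y+\sum_i\mathbb E[\phi_i(Y_i)],\qquad\mathbb E[Y_i]\le\bar y.$$

For $s\ge0$, the set $K=\{y\ge0:\phi_i(y)\le s\}$ is convex and closed upward, because $z_i$ is convex and decreasing and $h$ is increasing. If $0<\theta\le\mathbb P(Y_i\in K)$, then

$$\bar y/\theta\ge\mathbb E[Y_i\mid Y_i\in K]\in K.$$

The set of $\theta\in(0,1]$ with $\phi_i(\bar y/\theta)>s$ therefore has length at most $\mathbb P(\phi_i(Y_i)>s)$. Integrating over $s$ gives $\int_0^1\phi_i(\bar y/\theta)\,d\theta\le\mathbb E[\phi_i(Y_i)]$. By (2),

$$\Big(1-\frac1e\Big)\ell(q,v)\le\int_{1/e}^1\Big(\frac{q\cdot\bar y}\theta+\sum_i\phi_i(\bar y/\theta)\Big)d\theta\le S(q,v).$$

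Taking expectations and infima proves the first assertion.

For the second, let recipes $\mathbf 1_1$ and $\mathbf 1_2$ earn margins $1$ and $r$, where $0<r<\min\{1,\lambda\}$. Take $\mathcal A=\{\delta_v\}$ with $0<2\alpha v\le r$. For large $L$,

$$V_\alpha(L\mathbf 1_1)=V_\alpha(L\mathbf 1_2)=\alpha v^2.$$

Every $\mathcal B$, however, satisfies $W_{\mathcal B}(L\mathbf 1_2)=rW_{\mathcal B}(L\mathbf 1_1)$. The two inequalities would force $\lambda\le r$, a contradiction. ∎

**Proof of Proposition 2.** Total variation equals the least value of $\mathbb P(\tilde u\ne\tilde v)$ over couplings. Nature therefore either leaves demand unchanged or sets it to zero, which gives

$$V^{\rm TV}_\alpha(q)=\inf_{G\in\mathcal A}\mathbb E_G[\min\{R(q,\tilde v),\alpha\}].$$

Since $\varphi(v)\le v$ and $p\cdot\varphi(v)\le\alpha$, we have $R(q,\varphi(v))\le\min\{R(q,v),\alpha\}$. For the lower bound, scale an optimal plan for $(q,v)$ down to revenue $\min\{R(q,v),\alpha\}/n$. It makes at most $\alpha/(np_i)$ units of product $i$, so it is feasible for demand $\varphi(v)$.

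For sharpness, take $R(q,u)=\sum_i\min\{q_i,u_i\}$ and $\mathcal A=\{\delta_{\alpha\mathbf 1}\}$. Then $V_\alpha^{\rm TV}\le\alpha$, with equality at each $\alpha\mathbf 1_i$. If $\lambda V^{\rm TV}_\alpha\le W_{\mathcal B}\le V^{\rm TV}_\alpha$, Lemma 2 gives $\bar u_i\ge\lambda\alpha$ for every $i$ and $\sum_i\bar u_i\le\alpha$. Hence $\lambda\le1/n$. ∎
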